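# Collaborative Filtering Bandits without a Gap, for Item Lists of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems seldom choose from their whole catalogue, and their users seldom form well-separated groups. We study the co-clustering bandit model of Li, Karatzoglou and Gentile. Each of $d$ items splits $n$ users into at most $m$ clusters, according to one of $g$ unknown partitions, and each round offers a random list of $c$ items. The original guarantee assumes a gap between clusters and applies only to long horizons. We remove both restrictions and prove regret
$$\tilde O\Big(\sqrt{\big(ng\min\{c,m\}+\mathrm{poly}(g,m)\,d\big)\,T}\Big)$$
for every horizon $T$. Earlier gap-free bounds for random lists grow with $\sqrt c$ until they reach the non-collaborative rate $\sqrt{ndT}$. Together with a lower bound, our result determines the minimax regret up to logarithms in two regimes: when $g$ and $m$ are fixed, and when $n\ge \mathrm{poly}(g,m)\,d$. The algorithm is not computationally efficient.

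## 1. Introduction

In news recommendation and online advertising, a system must serve each visitor from the items that happen to be available. It hears from any one visitor only occasionally, so it has to share feedback among similar users. Similarity depends on the item: two readers may agree on sport and disagree on politics.

Li, Karatzoglou and Gentile [13] modelled this by letting every item induce a clustering of the users, with few distinct clusterings overall. The analysis of their algorithm, COFIBA, assumes that different clusters have payoffs at least $\gamma$ apart. It starts once the clusters have been recovered from the estimates of individual users, and leaves the cost of recovery in unspecified additive terms. With many users and few visits each, that cost is the main issue.

In this paper we bound the whole regret, with no gap. General contextual bandit methods already give $\tilde O(\sqrt{c(ng+dm)T})$. We show that the polynomial dependence on the list length $c$ is unnecessary. For fixed $g$ and $m$, the minimax regret is of order $\sqrt{(n+d)T}$, up to logarithms, for every $c\ge2$. When users sufficiently outnumber items, we also obtain the right dependence on $g$ and $m$.

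The difficult lists are those of intermediate length. They are too long to explore exhaustively, yet a given item may never be offered twice to the same user. We first look for a weak correlation among a small random sample of items. We then double the sample repeatedly, using the items already found to screen the new ones. The resulting features reduce any list to a shortlist of $\mathrm{poly}(g,m)$ items, up to logarithms, from which the remaining payoffs can be reconstructed.

## 2. Learning Model

We work in the one-hot case, in which the theorem of [13] is stated. User $i\in[n]$ has expected payoff $U_{ih}$ on item $h\in[d]$. There are $g\le d$ partitions $P_1,\dots,P_g:[n]\to[m]$, with $m\le n$. Each item has a group $q(h)\in[g]$ and values $V_h\in[-1,1]^m$, and
$$U_{ih}=V_h\big(P_{q(h)}(i)\big).\tag{1}$$
Values may be arbitrarily close, and cluster sizes are arbitrary.

Put $r=gm$. Let $y_h\in\mathbb R^r$ have $V_h$ as its $q(h)$-th block and zeros elsewhere. We call $y=(y_h)$ an *item model*. Then $U_{ih}=\langle\vartheta_i,y_h\rangle$, where $\vartheta_i\in\{0,1\}^r$ has $g$ ones. In particular, $U$ has rank at most $r$.

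In round $t$ the learner receives a *context* $x_t=(i_t,C_t)$, independent of the past. The user $i_t$ is uniform, and the list $C_t$ consists of $c$ independent draws from an unknown distribution $\mathcal D$. The learner recommends $h_t\in C_t$ and observes a payoff $a_t\in[-1,1]$ with conditional mean $U_{i_th_t}$. The regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\Big(\max_{h\in C_t}U_{i_th}-U_{i_th_t}\Big).$$
The learner knows $n,d,c,T$, the upper bounds $g,m$, and a confidence level $\delta\in(0,1)$. We fix the list length at $c$, whereas [13] lets it vary adaptively below $c$.

## 3. Related Work

Under the gap assumption, Theorem 1 of [13] states the bound
$$\tilde O\Big(\big(\mathbb E S+\sqrt{c\sqrt{mn}\,\mathrm{Var}\,S}+1\big)\sqrt{dT/n}\Big)\tag{2}$$
for large $T$, omitting terms independent of $T$. Here $S$ is the sum of the square roots of the cluster sizes of a random item. The related analyses in [8, 9, 14] also assume a gap.

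Without a gap, independent bandits for the users give $\tilde O(\sqrt{ndT})$. Realizable contextual bandit algorithms [2, 7] give $O(\sqrt{cT\log|\mathcal F|})$ for a finite class $\mathcal F$, which here is $\tilde O(\sqrt{c(ng+dm)T})$. These are the best bounds we know for the model with general $c$.

The closest sharper results assume that every item is always available. For $g=1$, Pal et al. [16] and Lee et al. [12] obtained regret $\tilde O(\sqrt{(n+d)T})$ for fixed $m$. Lu and Zhang [15] recently reached the optimal $\tilde O(\sqrt{m(n+d)T})$. In that special case, their result has a better item term than ours and allows non-uniform users. The methods of [12, 15] repeatedly test chosen user-item pairs, which random lists do not permit. They also count entire user types, of which our model can have $m^g$. Jedra et al. [11] treat incoherent low-rank matrices with all items available, at a rate of order $(n+d)^{3/4}\sqrt T$.

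We borrow several tools: hypothesis elimination [2], barycentric spanners [4], grouping by frequency [12], and uncertainty sampling [20]. Estimating a row space from products of observations of the same row appears in [6, 10]. Our search combines exhaustive sparse principal component analysis with steps resembling the truncated power method [19] and the second stage of [5]. Its termination argument is in the spirit of the eluder dimension [17]. To our knowledge, the doubling of random item samples and its use to shorten lists are new.

## 4. The Algorithm

Let $L=\lceil C_0\log(2ndcT/\delta)\rceil$, for a large absolute constant $C_0$, and let $\Lambda=rL$. We write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$. The symbols $O$ and $\Omega$ hide only absolute constants. "With high probability" (w.h.p.) means except with probability $e^{-\Omega(L)}$, which permits union bounds over polynomially many events.

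We replace each payoff by a random sign with the same mean. Rounding the values $V_h$ to a grid of mesh $1/\lceil4T/\delta\rceil$ changes the law of the interaction by at most $\delta/2$ in total variation, and the regret by at most 1. We may therefore assume that $U$ belongs to the finite class $\mathcal F$ of matrices (1) with grid values. Let $\mathcal Y$ be the corresponding set of item models. Then $\log|\mathcal Y|\le dmL/4$ and $\log|\mathcal F|\le(ng+dm)L/4$.

For sufficiently large absolute constants $C_1$ and $p$, put
$$Q=C_1L^2\,ng\min\{c,m\}+\Lambda^pd.$$

**Figure 1: the SHORTLIST algorithm.** Initially all of $\mathcal F$ survives. For $\ell=0,1,\dots$, set $\Delta_\ell=2^{-\ell}$, $N_\ell=\lceil2^\ell\sqrt{QT}\rceil$ and $\eta_\ell=2^\ell\sqrt{Q/T}$, and do the following.

1. Pick a survivor $W_\ell$. The *level* of item $h$ for user $i$ is $\lfloor (W_\ell)_{ih}/\Delta_\ell\rfloor$. Let $A_\ell(x)$ contain the listed items whose level is within 17 of the highest level in the list. Throughout this stage, recommend only from $A_\ell(x)$.
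2. In $N_\ell$ rounds, build shortlists (Section 4.2) and fit a predictor $F_\ell(x,h)$ (Section 4.3).
3. Observe $N_\ell$ more contexts. Discard $W\in\mathcal F$ if a fraction greater than $2\eta_\ell$ of them lies in
$$B_\ell(W)=\Big\{x:\max_{h\in A_\ell(x)}|F_\ell(x,h)-W_{ih}|>\Delta_\ell\Big\}.$$

Unspecified choices, including those after a failed step, are arbitrary. Several steps use exhaustive search.

### 4.1 Learning features on a block

A *spanner* of a finite set of vectors is a subset forming a maximum-volume basis of its span. By Cramer's rule, each vector in the set is a combination of the spanner with coefficients in $[-1,1]$.

In this subsection, $n$ and $d$ denote the dimensions of an unknown matrix $M$ of rank at most $r$, with entries in $[-1,1]$ and columns $M_h$. The values of $L$ and $\Lambda$ are unchanged. There is a known integer $k\in[d]$ and an unknown $H\in(0,T]$.

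A *probe* specifies $\lambda\in[0,1]^{n\times d}$ with row sums at most $k$, and returns independent entries $Y_{ih}$. Each entry is the sum of a Poisson number of i.i.d. signs. The Poisson mean is at most $\lambda_{ih}H/k$, and
$$\mathbb EY_{ih}=\kappa_i\lambda_{ih}HM_{ih}/k.$$
The unknown factors $\kappa_i\in[1/2,1]$ are equal for equal rows of $\lambda$. Section 4.2 implements such probes.

**Figure 2: SPAN.** Set $t^*=\Lambda^4$, $I_0=[d]$ and $\mathcal Z_0=\{0\}\subseteq\mathbb R^d$. For $t=0,\dots,t^*-1$, do the following.

1. The feature vector of $h$ consists of the $h$-th coordinates of a basis of $\mathcal Z_t$. Remove $k$ successive spanners of these vectors from $I_t$. Call the removed set $D$ and the remainder $I_{t+1}$.
2. For $h\in I_{t+1}$, average its $k$ spanner expansions. This gives $|\beta_{h'h}|\le1/k$ with $z_h=\sum_{h'\in D}\beta_{h'h}z_{h'}$ for all $z\in\mathcal Z_t$.
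3. Run SEARCH. Add its output, extended by zeros, to $\mathcal Z_t$ to generate $\mathcal Z_{t+1}$.

Return $I'=I_{t^*}$ and $\mathcal Z=\mathcal Z_{t^*}$.

Note that $|D|\le t^*k$, and that each map $h\mapsto\beta_{h'h}$ agrees on $I_{t+1}$ with an element of $\mathcal Z_t$. SEARCH examines the residual columns
$$R_h=M_h-\sum_{h'\in D}\beta_{h'h}M_{h'},\qquad h\in I_{t+1}.$$
To *query* sets $J_i\subseteq I_{t+1}$, put $j=\max\{k,\max_i|J_i|\}$. Probe row $i$ with intensity $k/(2j)$ on $J_i$ and $1/(2t^*)$ on $D$, and form
$$X_{ih}=\frac1H\Big(2jY_{ih}-2t^*k\sum_{h'\in D}\beta_{h'h}Y_{ih'}\Big),\qquad h\in J_i.$$
All decisions below are scale invariant, so $H$ need not be known. Querying $J$ means taking every $J_i=J$.

A *$\sigma$-pattern* is a vector with entries in $\{0,\pm1\}$, at most $\sigma$ of them nonzero. To *sample at rate $\pi$* is to keep each item of $I_{t+1}$ independently with probability $\pi$. The operation $\mathrm{Score}(f,J)$ first queries the support of $f$ and sets $v=Xf$. It then queries $J$, obtaining $X'$, and returns $z_h=\langle v,X'_h\rangle$ for $h\in J$.

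**Figure 3: SEARCH.**

1. Guess a power of two $s\le k$ uniformly.
2. *Dense start, if $sk\ge\Lambda^{21}d$.* Let $\sigma$ be the least power of two with $\sigma\ge sk/d$. Sample $J$ at rate $\sigma/s$ and query it twice. Let $f$ maximize $\langle Xf,X'f\rangle$ over $\sigma$-patterns on $J$.
3. *Sparse start, otherwise.* Sample $J$ at rate $1/s$, guess a power of two $\nu\le n$ uniformly, and put $\pi=\min\{1,\max\{L/\nu,sk/d\}\}$. Repeat $L$ times: draw independent subsets $J_i$ of $J$ at rate $\pi$, query them twice, and compute
$$Z_h=\begin{cases}\pi^{-1}\sum_{i:h\in J_i}X_{ih}X'_{ih}&\text{if }L/\nu\le sk/d,\\ \pi^{-1}\max_{i:h\in J_i}X_{ih}^2&\text{otherwise.}\end{cases}$$
Empty maxima are zero. Let $\hat h$ have the largest median $Z_h$. Set $f=e_{\hat h}$ and $\sigma=1$.
4. *Growth.* While $\sigma<s$, let $\sigma'$ be the least power of two at least $\min\{s,\max\{2\sigma,\Lambda^{21}\}\}$. Sample $J$ at rate $\sigma'/s$ and compute $z=\mathrm{Score}(f,J)$. Replace $f$ by the signs of the $\sigma'$ entries of $z$ largest in absolute value, and replace $\sigma$ by $\sigma'$.
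5. Return $\mathrm{Score}(f,I_{t+1})$.

Doubling the sample halves the number of observations per item, but also strengthens the signal in $v$. These two effects offset each other. In total, SPAN uses at most $\Lambda^6$ probes.

### 4.2 Shortlists

We return to the original $n$ and $d$, fix a stage, and drop its index. If $c\le m$, we set $A'(x)=A(x)$ and skip this subsection.

*Tiles.* Observe $\lfloor N/10\rfloor$ lists and let $\hat{\mathcal D}$ be the empirical item distribution. An item is *rare* if it was drawn fewer than $L$ times. Fix a representation (1) of $W$. A *tile* is indexed by a group, a cluster label, a level and a dyadic interval. It contains the non-rare items of that group whose value for that label has that level, and whose $\hat{\mathcal D}(h)$ lies in that interval.

A user *owns* the tiles carrying the labels that $W$ assigns to her. These tiles partition the non-rare items. An owned tile is *active* if its level is within 17 of the highest listed level. At most $18gL$ tiles are active in any context.

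*Blocks.* A *job* is a pair $(I,c')$, where $I$ is a tile and $c'$ is a power of two. It *occurs* if $I$ is active and the number of draws in $I$ exceeds $L$ and lies in $[c',2c')$. Let $\psi_i$ be its probability given user $i$.

Observe $\lfloor N/10\rfloor$ new lists and evaluate each of them for every user. *Enrol* $i$ in a job if the job occurs for her in at least $L$ of these lists. A *block* consists of a job and those enrolled users whose counts lie in a common dyadic interval.

*Probes.* Run SPAN on all blocks in parallel, with $c''=\min\{c',|I|\}$ and $k=\lceil|I|/c''\rceil$. Each probe lasts an independent Poisson number of rounds with mean $N/(10\Lambda^6)$. Each round is offered to each active tile with probability exactly $1/(18gL)$, and to at most one tile. If the chosen tile's job occurs and the user is enrolled, take the first $c''$ draws in $I$. Mark each of them independently, a draw of $h$ with probability $\lambda_{ih}/16$. Recommend the first marked item, if any, and add its payoff to $Y_{ih}$.

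*Output.* In each block, give $h\in I'$ the features $z_h/\hat{\mathcal D}(h)$, as $z$ ranges over a basis of $\mathcal Z$. The shortlist $A'(x)$ contains:

- one arbitrary item of $A(x)$;
- all listed items of active tiles having at most $L$ draws;
- for each occurring job, its listed items outside $I'$ and a spanner of its listed items in $I'$.

The spanners express every $h\in A(x)$ through coefficients $b(x,h,h')\in[-1,1]$, $h'\in A'(x)$. Shortlisted items represent themselves.

A context is *exceptional* if it contains a rare item, if a job occurs in which the user is not enrolled, or if the shortlist exceeds a suitable fixed power of $\Lambda$. For such contexts, use a single item of $A(x)$ and zero coefficients.

### 4.3 Fitting

Use five batches of $\lfloor N/10\rfloor$ rounds. In the first four, recommend uniformly from $A'(x)$. Except in batch 2, retain the first $H_0=\lfloor N/(20n)\rfloor$ visits of each user. Put
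$$\chi=\max\{1,n/d\}^{1/4},\qquad\lambda_0=\Lambda^3d\chi^2/N.$$

*A preliminary fit.* Let $\mathrm{loss}_i(W)$ be the squared loss of $W$ on the visits of $i$ in batch 1. For a large constant $C_2$, choose $\hat U\in\mathcal F$ such that
$$\sum_{i\in B}\big(\mathrm{loss}_i(\hat U)-\mathrm{loss}_i(W)\big)\le C_2(|B|g+dm)L\quad\text{for all }B\subseteq[n],\ W\in\mathcal F.\tag{3}$$
If $c\le m$, return $F=\hat U$.

*An item model.* For each $i$ and $y\in\mathcal Y$, set $\phi_h=(y_h,\hat U_{ih})\in\mathbb R^{r+1}$. Let $\hat\Sigma$ be $\lambda_0I$ plus the average of $\phi_h\phi_h^\top$, taken over all lists $C$ of batch 2 and uniform $h\in A'(i,C)$. Let $\hat w$ and $\hat w'$ be the averages of $\phi_{h_t}(a_t-\hat U_{ih_t})$ over the visits of $i$ in batches 3 and 4. Put
$$\hat s_i(y)=H_0\,\hat w^\top\hat\Sigma^{-1}\hat w'.$$
Clip these scores to $[-\chi,\chi]$ and choose $\hat y$ maximizing their sum over users.

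*The users.* Using $\hat y$, define $\tilde\phi(x,h)=\sum_{h'}b(x,h,h')\phi_{h'}$. In batch 5, user $i$ maintains $G=\lambda_0I+\sum\tilde\phi\tilde\phi^\top$, summed over her previous recommendations. She is recommended the $h\in A(x)$ maximizing $\|\tilde\phi(x,h)\|_{G^{-1}}$. Finally, let $\hat\theta_i=G^{-1}\sum a_t\tilde\phi(x_t,h_t)$ and return $F(x,h)=\langle\hat\theta_i,\tilde\phi(x,h)\rangle$.

## 5. Regret Analysis

**Theorem 1.** *There is an absolute constant $p$ such that, for every matrix (1), every $\mathcal D$ and every $T$, SHORTLIST satisfies*
$$\mathrm{Reg}_T=O\Big(L^3\sqrt{ng\min\{c,m\}\,T}+L^2\sqrt{(gmL)^p\,dT}\Big)$$
*with probability at least $1-\delta$.*

**Theorem 2.** *Let $c,m\ge2$ and $d\ge3$. For every algorithm and every $T$, some instance has*
$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(\min\Big\{T,\sqrt{\big(n\min\{d,gc,gm\}+dm\big)T}\Big\}\Big).$$

Two cases show what these bounds determine. For fixed $g$ and $m$, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{(n+d)T}\})$ for every $c\ge2$. For instance, at $n=d=c$ the earlier bounds give $n\sqrt T$, while Theorem 1 gives $\sqrt{nT}$.

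If instead $n\ge(gm)^pd$, the minimax regret is
$$\tilde\Theta\Big(\min\Big\{T,\sqrt{n\min\{d,gc,gm\}\,T}\Big\}\Big),$$
where independent bandits cover the case in which $d$ is the smallest entry. Theorem 2 also shows that a term $\sqrt{nT}$, absent from (2), is unavoidable without a gap. We compare with (2) further in Section 5.4.

Besides the Chernoff, Hoeffding and Azuma inequalities, we use the following standard facts.

- *Bernstein.* An independent or compound Poisson sum, with terms bounded by $b$, deviates from its mean by $O(\sqrt{w\,\mathrm{Var}}+bw)$ with probability at least $1-2e^{-w}$.
- *Matrix Bernstein* [18]. Consider $N$ i.i.d. centered symmetric $D\times D$ matrices whose norms, and the norm of whose second moment, are at most $b$. For $\varepsilon\le1$, their average has norm at most $\varepsilon$, except with probability $2De^{-3N\varepsilon^2/(8b)}$.
- *Sauer.* Halfspaces of $\mathbb R^r$ cut out at most $(d+1)^{r+1}$ subsets of $d$ points.
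- *Elliptical potential* [1]. If $\phi_s\in\mathbb R^D$, $\|\phi_s\|\le b$ and $G_s=\lambda I+\sum_{l\le s}\phi_l\phi_l^\top$, then $\sum_{s\le N}\min\{1,\|\phi_s\|^2_{G_{s-1}^{-1}}\}\le2D\log(1+Nb^2/\lambda)$.

### 5.1 Features on a block

We use the notation of Section 4.1 and put $\tau^2=(\sqrt{nd}+d)/H$.

**Lemma 1.** *SPAN returns a set $I'$ omitting $\lesssim k$ items and a space $\mathcal Z$ of dimension $\lesssim1$. W.h.p. there are $z^1,\dots,z^n\in\mathcal Z$ such that*
$$\sum_i\mathbb E\max_{h\in S_i\cap I'}(M_{ih}-z^i_h)^2\lesssim\tau^2$$
*for all random sets $S_i$ that contain each item with probability $O(1/k)$.*

**Proof.** The size bounds hold by construction. If $\tau^2>n$, take $z^i=0$. Otherwise $H\ge\sqrt{d/n}$, and hence
$$\max\{d/H,\ \sqrt{nd}/H,\ d/H^2\}\le\tau^2.\tag{4}$$
Let $\Pi$ be the orthogonal projection onto the column space $\mathcal H$ of $M$. Let $\Xi$ be a sufficiently large fixed power of $\Lambda$. The exponents hidden by $\lesssim$ do not depend on $\Xi$ until the last paragraph of the proof.

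Fix an iteration and condition on the past. Let $\alpha_l$ be the $l$-th largest column norm of $R$, or zero if there is no such column. Let $s$ maximize $s\alpha_s^2$ among powers of two up to $k$, and put $\alpha=\alpha_s$. Then
$$\alpha_l^2\le2s\alpha^2/l\qquad(l\le k).\tag{5}$$
Call the iteration *open* if
$$\tau\le\tau\sqrt{k/s}\le\alpha/\Xi.\tag{6}$$
In Steps 1–6, suppose that the iteration is open and that SEARCH guesses this $s$.

*Step 1: the noise.* The rows of a query are independent, $\mathbb EX_{ih}=\kappa_iR_{ih}$, and $|R_{ih}|\lesssim1$. For a $\sigma$-pattern $f$ on $J_i$, with $\sigma\le k$,
$$(Xf)_i\text{ is compound Poisson with jumps }\lesssim j/H\text{ and variance }\lesssim\sigma j/H.\tag{7}$$
Indeed, observations on the support of $f$ have total rate at most $\sigma H/(2j)$ and jumps $2j/H$. Those on $D$ have total rate at most $H/2$ and jumps at most $2t^*\sigma/H$.

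*Step 2: random samples preserve large correlations.* For $u\in\mathcal H$, let $\Gamma(u)$ be $1/s$ times the sum of the $s$ largest values $|\langle u,R_h\rangle|$. This is a seminorm, and (5) gives $\Gamma(u)\le3\alpha\|u\|$. For $J$ sampled at rate $\sigma/s$, define $\Gamma_J$ in the same way from the $\sigma$ largest values in $J$. Put $e_J=\sup_{\|u\|=1}|\Gamma_J(u)-\Gamma(u)|$. For $\Lambda\le\sigma\le s$, we claim that
$$\mathbb Ee_J=O\big(\alpha(\Lambda/\sigma)^{1/4}\big).$$

Write $E(u,b)=\{h:|\langle u,R_h\rangle|>b\}$. Then
$$\Gamma(u)=\int_0^\infty\min\Big\{1,\frac{|E(u,b)|}s\Big\}db,\qquad\Gamma_J(u)=\int_0^\infty\min\Big\{1,\frac{|E(u,b)\cap J|}\sigma\Big\}db.$$
By Sauer's bound there are at most $e^\Lambda$ sets $E(u,b)$. For each of them, Chernoff's bounds make the two integrands differ by $O(\sqrt{w/\sigma}+w/\sigma)$, except with probability $2e^{-w}$. Their expected maximal difference is therefore $O(\sqrt{\Lambda/\sigma})$.

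For $b>\alpha$, every $E(u,b)$ lies in $\{h:\|R_h\|>b\}$, which has at most $2s\alpha^2/b^2$ elements by (5). Splitting the integrals at $b_0\ge\alpha$ gives $\mathbb Ee_J=O(b_0\sqrt{\Lambda/\sigma}+\alpha^2/b_0)$. Taking $b_0=\alpha(\sigma/\Lambda)^{1/4}$ proves the claim.

The samples used in the dense start and in the growth loop have geometrically increasing $\sigma$. Each has either $\sigma\ge\Lambda^{21}$, or $\sigma=s$ and $e_J=0$. By Markov's inequality, with probability at least $0.99$,
$$\sum_Je_J\le\Lambda^{-4}\alpha.\tag{8}$$
Define the *quality* of the current pattern as $\min\{\|Rf\|/\sigma,\ \Gamma(Rf/\|Rf\|)\}$.

*Step 3: the dense start has quality at least $\Lambda^{-3}\alpha$.* Here $j\lesssim k$ w.h.p. Put $\varepsilon=\sigma\alpha/\Xi$. From (4), (6) and $\sigma\ge sk/d$ we obtain $\sigma\tau\le\varepsilon$ and $\sigma k^2\tau^2/d\le\varepsilon^2$. Consequently,
$$\sigma\sqrt{k/H}\le\varepsilon,\qquad\sigma k^2(H^{-1}+H^{-2})\le2\varepsilon^2,\qquad\sigma^{3/2}k\sqrt n/H\le\varepsilon^2.\tag{9}$$
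Write $Xf=\kappa Rf+\xi$ and $X'f=\kappa Rf+\xi'$. There are at most $e^{\sigma L/2}$ patterns. W.h.p. every row receives $O(H+L)$ observations. On this event, for all patterns, the entries of $Rf$, $X'f$ and $\xi'$ are bounded by a fixed $B\lesssim k+k/H$.

We first bound $\|\xi'\|$. For fixed $f$, let $O_i=(\xi'_i)^2\mathbf 1\{|\xi'_i|\le B\}$. By (7) and Bernstein, $\Pr(O_i>bw)\le2e^{-w}$ for some $b\lesssim k^2(H^{-1}+H^{-2})$. Splitting at $O_i=bL$ gives
$$\mathbb Ee^{O_i/(bL)}\le1+2\,\mathbb EO_i/(bL)+1/n.$$
Thus $\sum_iO_i\le2\sum_i\mathbb EO_i+bL(\sigma L+1)$, except with probability $e^{-\sigma L}$. A union bound and (9) yield, for all patterns,
$$\|\xi'\|^2\lesssim n\sigma k/H+\varepsilon^2.$$

Next,
$$\langle Xf,X'f\rangle-\kappa^2\|Rf\|^2=\langle\kappa Rf,\xi'\rangle+\langle X'f,\xi\rangle.$$
Apply Bernstein with $w=\sigma L$ to both terms, conditioning on $X'$ for the second. Uniformly over patterns, the absolute value is
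$$\lesssim(\|Rf\|+\|\xi'\|)\,\sigma\sqrt{k/H}+\sigma Bk/H\lesssim\|Rf\|\varepsilon+\varepsilon^2,\tag{10}$$
where the last step uses (9).

For an orthonormal basis $(u_l)$ of $\mathcal H$ we have $\sum_l|\langle u_l,R_h\rangle|\ge\|R_h\|$. Hence some $u_l$ has $\Gamma(u_l)\ge\alpha/r$. By (8), some pattern on $J$ has $\|Rf\|\ge\sigma\alpha/(2r)$. By (10), the selected pattern has $\|Rf\|\ge\sigma\alpha/(4r)$. Finally, $\Gamma_J(Rf/\|Rf\|)\ge\|Rf\|/\sigma$, so (8) gives the stated quality.

*Step 4: the sparse start has quality at least $\Lambda^{-3}\alpha$, with probability at least $1/(2L)$.* Call $h$ *bad* if $\|R_h\|\ge\alpha/L^2$ but $\Gamma(R_h/\|R_h\|)<\Lambda^{-3}\alpha$.

Suppose there were $b=\lceil s/100\rceil$ bad items. The Gram matrix of their normalized columns has trace $b$ and rank at most $r$, so its squared entries sum to at least $b^2/r$. Some row then has absolute sum at least $b/r$. The corresponding item has $\Gamma(R_h/\|R_h\|)\ge\alpha/(100rL^2)$, a contradiction.

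Thus there are fewer than $s/100$ bad items. With probability at least $0.6$, the sample $J$ avoids them and contains some $h^*$ with $\|R_{h^*}\|\ge\alpha$. By dyadic decomposition, for some power of two $\nu$, at least $\nu$ users have $R_{ih^*}^2\ge\alpha^2/(\nu L)$. Suppose this $\nu$ is guessed, which has probability at least $1/L$. It remains to show that $\|R_{\hat h}\|\ge\alpha/L^2$ w.h.p.

Consider one repetition. Since $k\le\pi d/s$, w.h.p. $j\lesssim\pi d/s$. Each queried entry therefore has jumps and variance $\lesssim\omega:=\pi d/(sH)$. Put $T_h=\pi^{-1}\sum_{i:h\in J_i}R_{ih}^2$. For each $h$, with probability at least $0.98$, we have $T_h\le100\|R_h\|^2$ and $h$ belongs to at most $100\pi n$ sets $J_i$. Also, $\pi=1$ or $\pi\nu\ge L$. So w.h.p. at least $\pi\nu/2$ of the $\nu$ users above receive $h^*$, and $T_{h^*}\ge\alpha^2/(2L)$.

If the sum statistic is used, then $\pi=sk/d$. Given the sets $J_i$, the mean of $Z_h$ lies in $[T_h/4,T_h]$. Its variance is
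$$\lesssim T_h\,\omega/\pi+n\omega^2/\pi\le T_h\tau^2+(k/s)\tau^4\le T_h(\alpha/\Xi)^2+(\alpha/\Xi)^4.$$
By Chebyshev's inequality, with probability at least $0.99$ it is within $T_h/8+\alpha^2/L^4$ of its mean.

If the maximum statistic is used, then $\pi\le L/\nu$. Hence $\omega\le\pi\alpha^2/\Xi^2\lesssim1$, because $\alpha^2/(\nu L)\le\max_iR_{ih^*}^2\lesssim1$. Bernstein then bounds every entry's error by $\lesssim\sqrt\pi\,\alpha/\Xi$ w.h.p. This gives $Z_h\le2T_h+\alpha^2/L^4$ and $Z_{h^*}\ge\alpha^2/(8L^2)-\alpha^2/L^4$.

In either case, each of the inequalities
$$Z_h\le200\|R_h\|^2+\alpha^2/L^4,\qquad Z_{h^*}\ge\alpha^2/(20L^2)$$
holds with probability at least $0.9$. W.h.p. all of them hold for the medians. Therefore $\|R_{\hat h}\|\ge\alpha/L^2$.

*Step 5: one call to Score.* Suppose $f$ has quality at least $\Lambda^{-3}\alpha/2$. After either start we have $k\lesssim d\sigma/s$. Hence w.h.p. the second query has $j\lesssim d\sigma/s$, while the first has $j=k$.

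Write $v=\kappa Rf+\xi$. By (7), Markov and Bernstein, with probability at least $1-1/(100L)$,
$$\|\xi\|^2\lesssim n\sigma k/H,\qquad\|\Pi\xi\|^2\lesssim\sigma k/H,\qquad\|v\|_\infty\lesssim\sigma+k/H.$$
The middle bound gives $\|\Pi\xi\|^2/(\sigma\alpha)^2\lesssim d/(Hs\alpha^2)\le\Xi^{-2}$. Thus $u=\Pi v/\|\Pi v\|$ satisfies
$$\big\|u-Rf/\|Rf\|\big\|\lesssim1/\Xi.\tag{11}$$

Given $v$, the mean of $z_h$ is $\kappa'\|\Pi v\|\langle u,R_h\rangle$, where $\kappa'\in[1/2,1]$ and $\|\Pi v\|\ge\|Rf\|/4$. Its deviation is $\lesssim\|v\|\sqrt{j/H}+\|v\|_\infty j/H$ w.h.p. Dividing by $\kappa'\|\Pi v\|$, we obtain a scalar $\mu>0$ with
$$\max_{h\in J}|\mu z_h-\langle u,R_h\rangle|\lesssim\sqrt{\frac dH}+\frac{\sqrt{nd}}{H\alpha}\sqrt{\frac ks}+\frac d{H\alpha}+\frac{kd}{sH^2\alpha}\lesssim\frac\alpha\Xi.\tag{12}$$
The last step uses (4) and (6).

*Step 6: growth.* Let $f'$ be the next pattern. By (12), $\langle u,Rf'\rangle/\sigma'$ falls short of $\Gamma_J(u)$ by $\lesssim\alpha/\Xi$. By (11), $\Gamma(u)$ falls short of the quality of $f$ by $\lesssim\alpha/\Xi$. Moreover,
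$$\|Rf'\|\ge\langle u,Rf'\rangle,\qquad\Gamma_J(u)\ge\Gamma(u)-e_J,\qquad\Gamma(Rf'/\|Rf'\|)\ge\|Rf'\|/\sigma'-e_J.$$
So a growth step loses at most $2e_J$ in quality, plus a term $\lesssim\alpha/\Xi$. There are fewer than $L$ steps. By (8), the quality stays above $\Lambda^{-3}\alpha/2$.

Including the guess of $s$, an open iteration therefore *succeeds* with probability at least $1/(4L^2)$. Success means that its output $z$ admits a unit vector $u\in\mathcal H$ and a scalar $\mu$ with
$$\max_{h\in I_{t+1}}|\langle u,R_h\rangle|\gtrsim\alpha,\qquad\max_{h\in I_{t+1}}|\mu z_h-\langle u,R_h\rangle|\lesssim\alpha/\Xi.\tag{13}$$

*Step 7: there are few successes.* Define nonincreasing norms on $\mathcal H$ by
$$\|u\|_t=\tau\|u\|+\min_{z\in\mathcal Z_t}\max_{h\in I_t}|\langle u,M_h\rangle-z_h|.$$
The coefficients $\beta$ reproduce $\mathcal Z_t$, so $|\langle u,R_h\rangle|\le(1+t^*)\|u\|_t$. Also, $h\mapsto\langle u,M_h-R_h\rangle$ agrees on $I_{t+1}$ with an element of $\mathcal Z_t$. Hence (6) and (13) give $\|u\|_t\gtrsim\alpha$ and $\|u\|_{t+1}\lesssim\alpha/\Xi$. For large $\Xi$, a success implies $\|u\|_t>2r\|u\|_{t+1}$.

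Consider the largest absolute determinant of a basis of $\mathcal H$ drawn from the unit ball of $\|\cdot\|_t$. This quantity never decreases. After a success, the expansion of $u/\|u\|_{t+1}$ in the old maximizing basis has a coefficient exceeding 2 in absolute value. Exchanging that basis vector doubles the determinant.

Since $\tau\|u\|\le\|u\|_t\le(\tau+\sqrt n)\|u\|$ and $\tau^2\ge1/T$, there are at most $r\log_2(1+\sqrt n/\tau)\le\Lambda$ successes. Each open iteration succeeds with conditional probability at least $1/(4L^2)$. By Chernoff's bound, w.h.p. one of the $\Lambda^4$ iterations is not open.

For that iteration, (5) gives $\alpha_l^2\le2\Xi^2\tau^2\max\{1,k/l\}$ for every $l$. Consequently,
$$\mathbb E\max_{h\in S_i\cap I'}\|R_h\|^2\le2\Xi^2\tau^2\Big(1+O(1/k)\sum_{l\le k}k/l\Big)\lesssim\tau^2.$$
Each row of $M-R$ agrees on $I'$ with some $z^i\in\mathcal Z$. Finally, $R_{ih}^2\le\Pi_{ii}\|R_h\|^2$ and $\sum_i\Pi_{ii}\le r$. Summing over $i$ proves the lemma. ∎

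### 5.2 One stage

Assume $Q\le N\le T$ and condition on the earlier stages. W.h.p. the steps fit within $N$ rounds, and every user supplies $H_0$ visits in each batch. Below, $\mathbb E_x$ denotes expectation over a fresh context.

**Lemma 2.** *Suppose $c>m$. The shortlists have size $\lesssim1$, and w.h.p. the reconstruction error*
$$\zeta_0(x)=\max_{h\in A(x)}\Big|U_{ih}-\sum_{h'}b(x,h,h')U_{ih'}\Big|$$
*satisfies $\mathbb E_x\zeta_0^2\lesssim(\sqrt{nd}+d)/N$.*

**Proof.** By Chernoff's bounds, w.h.p. rare items have $\mathcal D(h)=O(L/(cN))$. All other items satisfy
$$\frac12\le\frac{\mathcal D(h)}{\hat{\mathcal D}(h)}\le2,\qquad\Big(\frac{\mathcal D(h)}{\hat{\mathcal D}(h)}-1\Big)^2=O\Big(\frac L{cN\mathcal D(h)}\Big).\tag{14}$$
Similarly, enrolled users have $\psi_i\ge1/N$, other users have $\psi_i=O(L/N)$, and the $\psi_i$ within a block differ by a factor of at most 8. The conditional distribution $\mathcal D_I$ on a tile has masses at most $8/|I|$.

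*Each user belongs to few blocks.* Fix a user and let $\mathcal M(b)$ be the $\mathcal D$-mass of her items of level at least $b$. Let $I$ be one of her tiles, of level $b$.

Suppose $\mathcal D(I)\le\mathcal M(b+18)$. A job on $I$ can occur only if the first $L$ draws that lie in $I$ or have level at least $b+18$ all lie in $I$. This has probability at most $2^{-L}$.

Otherwise $\mathcal M(b)>2\mathcal M(b+18)$ and $\mathcal M(b)\ge1/(cN)$. At most $18(1+\log_2(cN))$ levels have these properties. Thus each user has $\lesssim1$ jobs with $\psi_i>2^{-L}$.

Each item belongs to at most $mL^2$ blocks. The block dimensions therefore satisfy
$$\sum_Bn_B\lesssim n,\qquad\sum_Bd_B\lesssim d.\tag{15}$$
It also follows that a context contains a rare item, or a job without enrolment, with probability $\lesssim d/N$.

*The probes have the required law.* Condition on the user, on the rare draws, and on which of her tiles contains each remaining draw. This determines the occurring jobs and leaves the draws in $I$ independent with law $\mathcal D_I$.

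A draw is marked with probability $\bar\lambda\le k/(2|I|)\le1/c''$. Hence the first marked item is $h$ with probability $\kappa_ic''\mathcal D_I(h)\lambda_{ih}/16$, where
$$\kappa_i=\frac{1-(1-\bar\lambda)^{c''}}{c''\bar\lambda}\in[1/2,1].$$
Poisson splitting now gives the probe model of Section 4.1, with
$$M_{ih}=\frac{\psi_i}{\psi_{\max}}\,\frac{\mathcal D(h)}{\mathcal D_{\max}}\,U_{ih},\qquad N\psi_{\max}/n\lesssim H\le T.$$
The maxima are taken within the block, and $M$ has rank at most $r$.

*The error.* Given that the job occurs, its draws contain any fixed item with probability at most $\min\{1,16c'/|I|\}=O(1/k)$. So Lemma 1 applies.

Only $\lesssim1$ distinct listed items of the tile lie outside $I'$, except with probability $e^{-L}$. This is immediate if $k=1$ and follows from a binomial tail bound otherwise. Exceptional contexts thus have total probability $\lesssim d/N$, and $\zeta_0\le1$ on them.

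On $I'$, the payoff $U_{ih}$ is a linear function of the item's features, up to an error
$$O(|M_{ih}-z^i_h|)+|\mathcal D(h)/\hat{\mathcal D}(h)-1|.$$
A spanner reproduces linear functions exactly and magnifies errors by a factor $\lesssim1$. By (14), the last term contributes $\lesssim d/N$ to $\mathbb E_x\zeta_0^2$. By Lemma 1, the first term contributes
$$\lesssim\sum_B\frac{\psi_{\max}}n\cdot\frac{\sqrt{n_Bd_B}+d_B}{H}\lesssim\frac1N\sum_B\big(\sqrt{n_Bd_B}+d_B\big).$$
Cauchy–Schwarz and (15) finish the proof. ∎

**Lemma 3.** *W.h.p.,*
$$\mathbb E_x\min\Big\{1,\max_{h\in A(x)}(F(x,h)-U_{ih})^2\Big\}\le Q/N.$$

**Proof.** Let $\|\cdot\|_i$ be the $L_2$ norm for a uniform item of $A'(i,C)$, with $C$ a random list. Condition on the arrival times of the users, so that their retained visits are independent.

*The preliminary fit.* The difference $(W_{ih}-a)^2-(U_{ih}-a)^2$ is bounded by 4, and its second moment is at most 16 times its mean. The number of pairs $(B,W|_B)$ with $|B|=b$ is at most $e^{(bg+dm)L/2}$. By Bernstein and a union bound, for all $B$ and $W$,
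$$\sum_{i\in B}\big(\mathrm{loss}_i(W)-\mathrm{loss}_i(U)\big)\ge\frac{H_0}2\sum_{i\in B}\|W_i-U_i\|_i^2-C_2(|B|g+dm)L.$$
Thus $U$ satisfies (3), and the errors $e_i=H_0\|\hat U_i-U_i\|_i^2$ obey
$$\sum_{i\in B}e_i\le4C_2(|B|g+dm)L\qquad\text{for all }B.\tag{16}$$
If $c\le m$, bounding a maximum by a sum gives error $O(c(ng+dm)L/N)\le Q/N$, as required.

Now assume $c>m$. Call $i$ *heavy* if $e_i>8C_2gL$. Applying (16) to the heavy users shows that their number and their total error are both $\lesssim d$.

*The item model.* For fixed $i$ and $y$, let $\Sigma=\lambda_0I+\mathbb E\phi_h\phi_h^\top$ and $w=\mathbb E\phi_h(U_{ih}-\hat U_{ih})$. Put $s_i(y)=H_0w^\top\Sigma^{-1}w$. Then
$$e_i-s_i(y)=H_0\min_\theta\big\{\|U_i-\hat U_i-\langle\theta,\phi\rangle\|_i^2+\lambda_0\|\theta\|^2\big\}\in[0,e_i].\tag{17}$$
For the true item model, take $\theta=(\vartheta_i,-1)$. The sum of (17) over users is then at most $nH_0\lambda_0(g+1)\lesssim d\chi^2$.

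Apply matrix Bernstein after whitening by $\Sigma$, with $b=(m+1)/\lambda_0$ and $\varepsilon=1/(2\chi)$. The failure exponent is $\Omega(\Lambda^3d/m)$, which permits a union bound over $i$ and $y$. Hence $\hat\Sigma^{-1}$ lies between $(1-1/\chi)\Sigma^{-1}$ and $(1+1/\chi)\Sigma^{-1}$.

Given $\hat\Sigma$, the score $\hat s_i(y)$ is the inner product of two independent copies of $\sqrt{H_0}\,\hat\Sigma^{-1/2}\hat w$. Each has expected squared norm at most $2e_i+8(r+1)$. For a user who is not heavy, it follows that
$$|\mathbb E\hat s_i(y)-s_i(y)|\lesssim1/\chi,\qquad\mathbb E\hat s_i(y)^2\lesssim1.$$
Clipping therefore changes the mean by $\lesssim1/\chi$. Apply Hoeffding's inequality and a union bound over $\mathcal Y$. For every $y$, the sum of the clipped scores differs from $\sum_is_i(y)$ by
$$\lesssim n/\chi+\chi\sqrt{nd}+\chi d\lesssim d\chi^3,$$
where the third term accounts for heavy users. So the sum of (17) at $\hat y$ is $\lesssim d\chi^3$.

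Let $\theta_i$ be the minimizer in (17) at $\hat y$, with 1 added to its last coordinate. We have shown that
$$H_0\sum_i\big(\|U_i-\langle\theta_i,\phi\rangle\|_i^2+\lambda_0\|\theta_i\|^2\big)\lesssim d\chi^3.\tag{18}$$
Since every $e_i\lesssim d$, (17) also gives $\|\theta_i\|^2\lesssim1+d/(H_0\lambda_0)\lesssim d\chi^2$.

*The users.* Put $\zeta(x)=\max_{h\in A(x)}|U_{ih}-\langle\theta_i,\tilde\phi(x,h)\rangle|$. Then
$$\zeta(x)\le\zeta_0(x)+\sum_{h'\in A'(x)}|U_{ih'}-\langle\theta_i,\phi_{h'}\rangle|.$$
Lemma 2 and (18) give $\mathbb E_x\zeta^2\lesssim d\chi^3/N$. Also $\zeta^2\lesssim d\chi^2$ pointwise. Let $K_i$ be $\lambda_0\|\theta_i\|^2$ plus the sum of $\zeta^2$ over the retained visits of $i$ in batch 5. By Bernstein, $\sum_iK_i\lesssim d\chi^3$ w.h.p.

For the final matrix $G$ of user $i$, put $\varrho(x)=\max_{h\in A(x)}\|\tilde\phi(x,h)\|^2_{G^{-1}}$. The elliptical potential sum along her visits is $O(rL)$. By the martingale Chernoff bound, w.h.p. so is the sum of the conditional expectations of its terms. Because $G$ only grows, each conditional expectation is at least $\mathbb E_x[\min\{1,\varrho\}\mid i]$. Hence
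$$\mathbb E_x[\min\{1,\varrho\}\mid i]=O(rL/H_0).$$

The recommendations in batch 5 do not depend on its payoffs. Given those recommendations, Hoeffding's inequality bounds the noise part of $\langle\hat\theta_i-\theta_i,\tilde\phi(x,h)\rangle$ by $\sqrt{L\varrho(x)}$, except with probability $2e^{-L/2}$. By a union bound over $h$ and Markov's inequality, w.h.p. this fails on a set of contexts of probability at most $1/N$. By Cauchy–Schwarz, the remaining part is at most $\sqrt{K_i\varrho(x)}$.

The expectation in the lemma is therefore
$$O\Big(\frac1N+\mathbb E_x\zeta^2+\frac{rL}{nH_0}\sum_i(L+K_i)\Big)\le\frac{O(nrL^2)+\Lambda^Cd\chi^3}N$$
for an absolute constant $C$. Considering $\chi\ge\Lambda^C$ and $\chi<\Lambda^C$ separately gives $\Lambda^Cd\chi^3\le n+\Lambda^{4C}d$. This proves the lemma. ∎

### 5.3 Proof of Theorem 1

We show that $\mathrm{Reg}_T=O(L^2\sqrt{QT})$, which is trivial if $T<Q$.

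In each completed stage, Lemma 3 gives $\Pr_x(B_\ell(U))\le Q/(N_\ell\Delta_\ell^2)\le\eta_\ell$. Since $N_\ell\eta_\ell\ge Q$, Chernoff's bounds apply uniformly over $\mathcal F$. Thus w.h.p. $U$ survives, and every survivor $W$ has $\Pr_x(B_\ell(W))\le4\eta_\ell$.

Fix a stage $\ell$ and put $\mathcal V_j=\{U,W_j,\dots,W_\ell\}$ for $j\le\ell$. Call $x$ *$j$-clean* if $x\notin B_l(W)$ for all $l<j$ and $W\in\mathcal V_{l+1}$. For a listed item $h$, write $\mathrm{gap}_W(h)=\max_{h'\in C}W_{ih'}-W_{ih}$. We claim that, for $j$-clean $x$ and $W\in\mathcal V_j$,
$$\{\mathrm{gap}_W\le9\Delta_j\}\subseteq A_j(x)\subseteq\{\mathrm{gap}_W\le26\Delta_j\}.\tag{19}$$
For $j=0$, all three sets are the whole list.

Suppose (19) holds for $j$ and $x$ is $(j+1)$-clean. The set $A_j(x)$ contains the best item of every member of $\mathcal V_{j+1}$, and any two members differ on it by at most $2\Delta_j$. Their gaps on it therefore differ by at most $8\Delta_{j+1}$. By the definition of $A_{j+1}$ and by (19),
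$$\{\mathrm{gap}_{W_{j+1}}\le17\Delta_{j+1}\}\subseteq A_{j+1}(x)\subseteq\{\mathrm{gap}_{W_{j+1}}\le18\Delta_{j+1}\}\subseteq A_j(x).$$
An item with $\mathrm{gap}_W\le9\Delta_{j+1}$ also belongs to $A_j(x)$. Combining these facts proves (19) for $j+1$.

If $j<\ell$ and $x$ is $j$-clean, then $A_\ell(x)\subseteq\{\mathrm{gap}_{W_\ell}\le9\Delta_j\}\subseteq A_j(x)$. So the regret at any $j$-clean context, $j\le\ell$, is at most $26\Delta_j$. For $j<\ell$, a context is $j$-clean but not $(j+1)$-clean with probability at most $4(\ell+1)\eta_j$. The conditional expected regret of a round in stage $\ell$ is thus at most
$$26\Delta_\ell+\sum_{j<\ell}104(\ell+1)\Delta_j\eta_j=O\big(\Delta_\ell+L^2\sqrt{Q/T}\big).$$
There are at most $L$ stages, each with at most $2N_\ell=O(\sqrt{QT}/\Delta_\ell)$ rounds. Summing gives $O(L^2\sqrt{QT})$, and Azuma's inequality adds $O(\sqrt{LT})$. For large $C_0$, all failure probabilities sum to at most $\delta/2$. ∎

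### 5.4 Proof of Theorem 2

We adapt the argument of [3]. Split the users into $n'$ classes, each of probability at most $2/n'$. Give each class $g'$ disjoint bundles of $K\ge2$ items, every item having mass $1/(cg')$. Different classes may use the same bundles.

Each class has a base payoff in $[0,1/2]$ on its bundles, and payoff zero elsewhere. Independently for every class and bundle, one uniformly chosen *favourite* pays an extra $\epsilon$. Payoffs are signs. For $T\ge n'g'K$, take $\epsilon=c_0\sqrt{n'g'K/T}$ with $c_0$ a small constant. We claim that
$$\mathbb E\,\mathrm{Reg}_T\ge\epsilon T/40.\tag{20}$$

The favourites of a class have total mass $1/c$, so one is listed with probability greater than $0.63$. It suffices to show that favourites are recommended at most $0.6T$ times in expectation.

Put $n_0=\lceil40T/(n'g')\rceil$. At most $T/n_0$ class-bundle pairs are played $n_0$ times. The favourite of a pair is offered to its class with probability at most $2/(n'g')$ per round. So recommendations of favourites after a pair's first $n_0$ plays contribute at most $T/20$.

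For the first $n_0$ plays, fix all other pairs and stop the process at this pair's $n_0$-th play. Let $N^{(j)}$ count the plays of its $j$-th item, and let $\bar N=\sum_jN^{(j)}\le n_0$. Let $\mathbb P_j$ be the law with favourite $j$, and $\mathbb P_0$ the law with no favourite.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=O(\epsilon^2\mathbb E_0N^{(j)})$. By Pinsker's inequality, the total variation distance averaged over $j$ is $O(\epsilon\sqrt{n_0/K})=O(c_0)$. Changing measure twice,
$$\frac1K\sum_j\mathbb E_jN^{(j)}\le\frac{\mathbb E_0\bar N}K+O(c_0n_0)\le\frac{\mathbb E\bar N}K+O(c_0n_0).$$
Summing over pairs gives at most $T/2+O(c_0T)\le0.55T$. This proves (20).

If $T<n'g'K$, restart the algorithm every $T$ rounds up to a horizon in $[n'g'K,2n'g'K]$. Applying (20) to that horizon shows that the regret over $T$ rounds is $\Omega(T)$.

We use two choices of parameters. In both, the remaining mass is placed on one item of payoff zero.

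- Take singleton classes, base payoff zero, $K=\min\{c,m,d-1\}$ and $g'=\min\{g,\lfloor(d-1)/K\rfloor\}$. Each bundle partitions the users according to their favourite. So (1) holds, and $n'g'K=\Omega(n\min\{d,gc,gm\})$.
- Take $m$ nearly equal classes, base payoff zero, $K=2$ and $g'=\lfloor(d-1)/2\rfloor$. A single partition suffices, and $n'g'K=\Omega(dm)$.

The larger of the two resulting bounds proves the theorem. ∎

**Comparison with (2).** If its omitted terms may be arbitrary, then (2), for fixed list length, follows from Theorem 1. Indeed, once $\log T\ge ngm+(gm)^pd$, our coefficient is absorbed into the logarithms, and shorter horizons contribute a term independent of $T$.

If those terms must be polynomial in $n,d,1/\gamma$, no algorithm satisfies (2). To see this, take $b$ communities of $b$ users each, give each community its own bundle of two items, and let $c=d=2b$ with uniform $\mathcal D$. Treat users as singleton classes, with base payoff $j/(2b)$ for the $j$-th user of a community. For $T\ge32b^4$, the gap is at least $1/(4b)$. Also $S\le2\sqrt n$ and $\mathrm{Var}\,S=0$. Thus (2) reads $\tilde O(\sqrt{bT})$, whereas (20) gives $\Omega(b\sqrt T)$. Taking $T$ to be a large fixed power of $b$, and $\delta=1/T$, gives a contradiction as $b\to\infty$.

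## 6. Conclusions

We have given a finite-time guarantee for collaborative filtering bandits that needs no separation between clusters and depends on long lists only logarithmically. Up to logarithms, it is minimax optimal for fixed $g$ and $m$, and optimal in all parameters when users sufficiently outnumber items.

Several questions remain. The exponent $p$ produced by the proof is large, and we have not determined the optimal dependence of the item term on $g$ and $m$. The algorithm uses exhaustive search and requires upper bounds on $g$ and $m$, and we have not evaluated it experimentally. Extending the result to adaptively chosen list lengths is also open.
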